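# Formal solutions of the generalised Riccati equation and singular LQ optimal control with analytic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic (LQ) problems for controllable systems with real analytic time-varying coefficients, without the constant-rank assumptions of the classical singular theory. For arbitrary symmetric weights, we show that the cost has finite Morse index if and only if the Riccati dissipation inequality has a formal Puiseux series solution on each side of each instant. Beyond the generalised Legendre conditions, this amounts to the vanishing of finitely many signatures. When the cost is nonnegative on trajectories with zero end states, we also characterise the problems that have square-integrable optimal controls for all end states and all interior end times outside a finite set. The constrained generalised Riccati equation must be formally solvable, and a dimension identity must hold wherever a rank changes.

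## 1. Introduction

The basic questions of time-invariant LQ control have algebraic answers. For a controllable system, the cost is nonnegative on all trajectories that leave the origin and return to it exactly when a linear matrix inequality is solvable [5]. If the input weight $R$ is singular, optimal controls may contain impulses [3, 4]. For positive semidefinite costs, Ferrante and Ntogramatzidis [1] showed that no impulses are needed when the constrained generalised algebraic Riccati equation has a symmetric solution. They proved an infinite-horizon converse in [2].

Singular LQ problems that arise as second variations are time-varying, and their theory is less complete. The transformations of Goh [6] and of Clements and Anderson [7] reduce them to regular problems, provided that a sequence of matrices has constant rank. General criteria without this assumption ask for a matrix function of bounded variation satisfying an integral inequality [7, 8], or for bounds on a family of regularised problems [9]. See also [10, 11] for irregular Riccati equations. These criteria do not say how to read the answer from the coefficients at a *turning point*, that is, an instant where a rank changes.

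The difficulty is already visible for $\dot x=u$ with running cost $t^2u^2+c\,x^2$. The strict Legendre condition holds for every $t\neq0$. Yet the Morse index near $t=0$ is finite only for $c\ge-1/4$, and optimal transfers across $t=0$ are square integrable for all end states only for $c>3/4$. Thresholds of the first kind are classical for scalar functionals [12]. Agrachev and Beschastnyi [13] treat isolated zeros of $R$ for a single input under nondegeneracy assumptions.

This paper answers both questions for controllable analytic systems, with any number of inputs and degeneracies of any order. The role of the algebraic Riccati equation is taken by the differential equation *solved in formal Puiseux series*, with no requirement of convergence. Our first main result states that formal solvability of the associated inequality is equivalent to finiteness of the index. It is thus a Legendre condition that is both necessary and sufficient. Our second main result characterises impulse-free solvability across turning points, when the cost is nonnegative on trajectories with zero end states.

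The use of signatures and of the Maslov index follows the time-invariant theory [14, 15]. Rotation numbers play a similar role for bounded time-varying coefficients [16]. The main new step is Lemma 3.2, which shows that oscillations on different scales cannot cancel, even at an irregular singularity.

**Notation.** The transpose, conjugate transpose and pseudo-inverse of $M$ are $M^\top$, $M^*$ and $M^\dagger$. The signature of a Hermitian matrix is the number of its positive eigenvalues minus the number of negative ones. A subspace is *neutral* if the Hermitian form vanishes on it. Ranks of meromorphic matrices are generic ranks. We write $\mathbb K$ for the field of real formal Puiseux series $\sum_{k\ge k_0}c_k\tau^{k/\nu}$, where $k_0\in\mathbb Z$ and $\nu\in\mathbb N$ depend on the series. It is ordered by the sign of the leading coefficient and is real closed. Hence semidefiniteness, inertia and the spectral theorem have their usual meaning over $\mathbb K$ and $\mathbb K[i]$.

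## 2. The generalised Riccati differential equation

We consider the problem $\Sigma=(A,B,\Pi)$ given by

$$\dot x=Ax+Bu,\qquad J=\int_a^b\ell(x,u)\,dt,\qquad \ell(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^{\!\top}\Pi\begin{bmatrix}x\\u\end{bmatrix},\qquad \Pi=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}=\Pi^\top,$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. All coefficients are real analytic on a neighbourhood of $[0,T]$. No sign is imposed on $\Pi$. Our standing assumption is

$$\operatorname{rank}\,[\,B^{[0]}\ \cdots\ B^{[n-1]}\,]=n,\qquad B^{[0]}=B,\quad B^{[k+1]}=AB^{[k]}-\dot B^{[k]}. \tag{1}$$

For analytic data, this is equivalent to controllability on every subinterval [17].

A *trajectory* has $u\in L^2$. A *loop* on $[a,b]$ is a trajectory with $x(a)=x(b)=0$. The Morse index $\operatorname{ind}[a,b]$ is the supremum of the dimensions of spaces of loops on which $J$ is negative definite. If an LQ problem on $[a,b]$ has a finite infimum, with either a fixed or a penalised final state, then $\operatorname{ind}[a,b]=0$.

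**Lemma 2.1.**

1. *The index is unchanged if only smooth loops with compact support in $(a,b)$ are used.*
2. *If $a<c<b$, then $\operatorname{ind}[a,c]+\operatorname{ind}[c,b]\le\operatorname{ind}[a,b]\le\operatorname{ind}[a,c]+\operatorname{ind}[c,b]+n$.*
3. *$\operatorname{ind}[0,T]$ is finite if and only if $[0,T]$ can be divided into finitely many intervals of index zero.*

*Proof.* **(1).** With $x(a)=0$, the map $u\mapsto x(b)$ is continuous on $L^2$ and is onto already on the dense subspace $C_c^\infty(a,b)$. Hence that subspace meets its kernel densely. The claim follows because $J$ is continuous.

**(2).** The loops with $x(c)=0$ have codimension at most $n$. They form the $J$-orthogonal sum of the loops on the two subintervals.

**(3).** Sufficiency follows from (2). If all intervals $[t_0,t_0+\varepsilon]$ had positive index, (1) would give infinitely many negative loops with disjoint supports. The same holds on the left. So, when the index is finite, every point has a neighbourhood whose two halves have index zero. Compactness gives the partition. ∎

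To a symmetric $P(t)$ we associate the matrix of the quadratic form $\ell+\frac{d}{dt}(x^\top Px)$,

$$\Pi_P=\begin{bmatrix}\dot P+PA+A^\top P+Q&S+PB\\S^\top+B^\top P&R\end{bmatrix}.$$

The *dissipation inequality* is $\Pi_P\ge0$. The *constrained generalised Riccati differential equation* CGRDE($\Sigma$) is

$$\dot P+PA+A^\top P-(S+PB)R^\dagger(S^\top+B^\top P)+Q=0,\qquad \ker R\subseteq\ker(S+PB). \tag{2}$$

When $R\ge0$, (2) says that $\Pi_P\ge0$ and $\operatorname{rank}\Pi_P=\operatorname{rank}R$.

An interior point $t_0$ has two *sides*, with local variables $\tau=\pm(t-t_0)>0$. At $0$ and $T$ only the inner side is considered. A *formal solution* on a side is a symmetric matrix over $\mathbb K$ that satisfies the equation or inequality once the coefficients are expanded in $\tau$.

We now carry out the reduction of [6, 7] over the field of meromorphic functions. Suppose that $\det R\equiv0$. After a change of input, $u=(u_1,v)$ with $v$ scalar, and the last row and column of $R$ vanish. Let $b$ and $s$ be the last columns of $B$ and $S$, so that $v$ enters $\ell$ only through $2v\,s^\top x$.

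- If $b\equiv0$ and $s\equiv0$, delete $v$.
- If $b\equiv0$ and $s\not\equiv0$, the reduction *fails*.
- If $b\not\equiv0$, change state coordinates so that $b$ is the last basis vector. Write $x=(x_1,\eta)$ and $s=(s_1,s_2)$. Then $\dot x_1$ does not contain $v$, and $v-\dot\eta$ is linear in $(x,u_1)$. Moreover,
$$2\dot\eta\,s^\top x=\tfrac{d}{dt}\big(2\eta\,s_1^\top x_1+s_2\eta^2\big)-2\eta\,\tfrac{d}{dt}(s_1^\top x_1)-\dot s_2\,\eta^2 .$$
Drop the total derivative, and take $x_1$ as the new state and $(u_1,\eta)$ as the new input.

Each step lowers $n+m$. Unless it fails, the procedure ends with a meromorphic problem $\hat\Sigma$ such that $\det\hat R\not\equiv0$. Its state is $\xi\in\mathbb R^{\hat n}$ and its input is $w\in\mathbb R^{\hat m}$, where either dimension may be zero. The *turning points* are the points at which a matrix used in the procedure, or in the next lemma, has a pole or loses rank. They form a finite set $\mathcal T\subset[0,T]$.

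**Lemma 2.2.** *If the reduction fails, then $\operatorname{ind}[0,T]=\infty$ and $\Pi_P\ge0$ has no formal solution. Otherwise there are meromorphic matrices $P_0=P_0^\top$ and $W=\left[\begin{smallmatrix}E&0\\C&D\end{smallmatrix}\right]$, with $W$ of full row rank, such that the following hold.*

1. *Away from $\mathcal T$, the map $\xi=Ex$, $w=Cx+Du$ sends trajectories of $\Sigma$ to trajectories of $\hat\Sigma$, and $\ell+\frac{d}{dt}(x^\top P_0x)=\hat\ell(\xi,w)$.*
2. *On an interval free of turning points, smooth trajectories of $\Sigma$ correspond bijectively to smooth trajectories of $\hat\Sigma$ together with $m-\hat m$ arbitrary smooth functions. They are recovered from these data by a linear differential operator. In particular, $\hat\Sigma$ is controllable and has the same index as $\Sigma$ on that interval.*
3. *The formal solutions of $\Pi_P\ge0$ are the matrices $P=P_0+E^\top\hat PE$ with $\hat\Pi_{\hat P}\ge0$. For these, $\Pi_P=W^\top\hat\Pi_{\hat P}W$.*

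*Proof.* Statements (1) and (2) hold at each step by construction, and are preserved under composition. The arbitrary functions are the deleted inputs, and $v$ is recovered from $\dot\eta$ in the third case. The indices agree by Lemma 2.1(1).

For (3), the diagonal entry of $\Pi_P$ corresponding to $v$ is zero, so $\Pi_P\ge0$ forces $Pb+s=0$. This excludes failure. In the third case it says that $x^\top Px+2\eta s_1^\top x_1+s_2\eta^2$ depends on $x_1$ alone. By induction $P$ has the stated form, and (1) gives the formula for $\Pi_P$.

Finally, suppose that a step fails. By controllability, every interval free of singularities supports a smooth loop with $s^\top x\not\equiv0$. Adding a large negative multiple of $s^\top x$ to $v$ leaves $x$ unchanged and makes the cost negative. Hence the index is infinite. ∎

## 3. The Riccati equation at a turning point

This section will be applied to $\hat\Sigma$, and we omit the hats. We assume that the data are meromorphic at $0$, analytic on $(0,\varepsilon]$, and satisfy (1), and that $R>0$ on $(0,\varepsilon]$. A left side is brought to this form by reversing time and changing the sign of $P$. Put

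$$F=A-BR^{-1}S^\top,\qquad \Lambda=Q-SR^{-1}S^\top,\qquad V=BR^{-1}B^\top,$$

$$H=\begin{bmatrix}F&-V\\-\Lambda&-F^\top\end{bmatrix},\qquad \Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \operatorname{Ric}(P)=\dot P+PF+F^\top P-PVP+\Lambda .$$

Then $\Pi_P\ge0$ is equivalent to $\operatorname{Ric}(P)\ge0$. With $\nabla z=\dot z-Hz$, direct substitution gives

$$z^*\Omega\nabla z=-p^*Vp\quad\text{if } z=(0,p),\qquad z^*\Omega\nabla z=x^*\operatorname{Ric}(P)\,x\quad\text{if } z=(x,Px). \tag{3}$$

We use the Hukuhara–Turrittin–Levelt theorem in the following form; see [18, §19] and [19, Chapters 3 and 7]. For any square matrix $H$ meromorphic at $0$, there is an invertible $\Phi$ over $\mathbb K[i]$ such that

$$\dot\Phi=H\Phi-\Phi\Delta,\qquad \Delta=\bigoplus_j\big(\lambda_j(t)I+N_j/t\big). \tag{4}$$

The $N_j$ are constant nilpotent matrices. Each $\lambda_j$ is a finite sum of terms $c\,t^r$ with $c\in\mathbb C$ and rational $r\le-1$, and the $\lambda_j$ are distinct modulo $\mathbb Q/t$. Their classes modulo $\mathbb Q/t$ are unique, as are the subspaces $\mathcal V_j$ spanned by the block columns $\Phi_j$. Moreover, (4) has a true solution $\tilde\Phi$ on $(0,\varepsilon]$ with asymptotic expansion $\Phi$. Thus

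$$Z=\tilde\Phi\,\Psi,\qquad \Psi=\bigoplus_j e^{\int\lambda_j}\,t^{N_j}, \tag{5}$$

is a fundamental matrix of $\dot z=Hz$. Primitives are taken term by term.

**Lemma 3.1.** *After multiplying the $\Phi_j$ by rational powers of $t$, the Hermitian matrix $K=\Phi^*(i\Omega)\Phi$ is constant and satisfies $\Delta^*K+K\Delta=0$. Its block $K_{jk}$ vanishes unless $\bar\lambda_j+\lambda_k=0$.*

*Proof.* Since $H^\top\Omega+\Omega H=0$, we have

$$\dot K_{jk}=-(\bar\lambda_j+\lambda_k)K_{jk}-(N_j^*K_{jk}+K_{jk}N_k)/t .$$

The operator $X\mapsto N_j^*X+XN_k$ is nilpotent. Comparing leading terms gives $K_{jk}=0$ unless $\bar\lambda_j+\lambda_k\in\mathbb Q/t$. As $K$ is invertible, each $j$ has exactly one such partner $k$, possibly $k=j$. Rescaling the blocks makes $\bar\lambda_j+\lambda_k=0$ for partners. The equation then allows only the power $t^0$ in $K_{jk}$. ∎

We call the functions $\operatorname{Im}\lambda_j$ the *frequencies*, and list the distinct ones as $\omega_1<\dots<\omega_q$ in the order of $\mathbb K$. Consecutive frequencies differ by at least $c/t$ for some real $c>0$. Partners have the same frequency, so $K$ is block diagonal with one block for each frequency $\omega$. Let $\sigma(\omega)$ be the signature of that block, and put

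$$s_k=\sigma(\omega_k)+\dots+\sigma(\omega_q).$$

Since $i\Omega$ has signature zero, $s_1=0$.

**Lemma 3.2.** *We have $s_k\ge0$ for all $k$. If $\operatorname{Ric}(P)\ge0$ has a formal solution, then $s_k=0$ for all $k$.*

*Proof.* Fix $k\ge2$, let $\omega=(\omega_{k-1}+\omega_k)/2$, and consider the Hermitian matrix

$$M=-iK(\Delta-i\omega I).$$

Write $\Delta=\Delta_0+i\Delta_1$ with $\Delta_1=\bigoplus_j(\operatorname{Im}\lambda_j)I$. If $\Delta_0$ is replaced by $\theta\Delta_0$ with $0\le\theta\le1$, then $M$ stays Hermitian and invertible for small $t>0$. So it has the signature of $K(\Delta_1-\omega I)$, which is $2s_k$. Also, $|\lambda_j-i\omega|\ge c/t$ for some real $c>0$, and the $N_j$ are nilpotent. Therefore $M^{-1}=O(t)$, and $M\pm t^{\gamma-1}I$ have the same inertia as $M$ for every rational $\gamma>0$.

Let $\mathcal L\subset\mathbb K[i]^{2n}$ be an $n$-dimensional neutral subspace for $i\Omega$. Choose a basis matrix $Y$ of $\Phi^{-1}\mathcal L$ in which an $n\times n$ submatrix with determinant of largest modulus is the identity. By Cramer's rule, $Y$ contains no negative powers of $t$. Hence $\dot Y$ contains only powers greater than $-1$. We also have $Y^*Y\ge I$ and $Y^*KY=0$. For $a\in\mathbb K[i]^n$ and $z=\Phi Ya$, (4) gives

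$$a^*Y^*MYa=-z^*\Omega\nabla z-i\,a^*Y^*K\dot Ya .$$

Take $\mathcal L=\{x=0\}$. By (3), the first term on the right is nonnegative. So $M+t^{\gamma-1}I$ is positive definite on $\operatorname{im}Y$ for small $\gamma$. Thus $M$ has at least $n$ positive eigenvalues, and $s_k\ge0$.

If $\operatorname{Ric}(P)\ge0$, take for $\mathcal L$ the graph of $P$. Now $M-t^{\gamma-1}I$ is negative definite on $\operatorname{im}Y$, so $s_k\le0$ as well. ∎

**Lemma 3.3.** *As $t\downarrow0$,*

$$\operatorname{ind}[t,\varepsilon]=\frac1{2\pi}\sum_{k=2}^q s_k\int_t^\varepsilon(\omega_k-\omega_{k-1})\,d\tau+O(1). \tag{6}$$

*Proof.* We first arrange that $\tilde\Phi^*(i\Omega)\tilde\Phi=K$ holds exactly. The matrix $X=K^{-1}Z^*(i\Omega)Z$ is constant and $X^*K=KX$. Since $\Psi^*K\Psi=K$, the matrix $\Psi X\Psi^{-1}=K^{-1}\tilde\Phi^*(i\Omega)\tilde\Phi$ is asymptotic to $I$ to all orders. So $X$ is unipotent, and $X^{-1/2}$ is a real polynomial in $X$. Replacing $Z$ by $ZX^{-1/2}$ multiplies $\tilde\Phi$ by $\Psi X^{-1/2}\Psi^{-1}$. This preserves its expansion and gives the required identity.

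Choose constant coordinates in which $K$ is $\operatorname{diag}(I,-I)$ and each coordinate belongs to a single frequency. Choose constant coordinates that bring $i\Omega$ to the same form. Then $\tilde\Phi$ and $\Psi$ are paths in $U(n,n)$. An $n$-dimensional neutral subspace is the graph of a unitary matrix $U$. Along a path, we call a continuous branch of $\arg\det U$ its *phase*.

Let $\mathcal J(\tau)=Z(\tau)^{-1}\{x=0\}$, with unitary matrix $U(\tau)$. The Morse index theorem for regular controllable problems [20] states that

$$\operatorname{ind}[t,\varepsilon]=\sum_{t<\tau<\varepsilon}\dim\big(\mathcal J(\tau)\cap\mathcal J(\varepsilon)\big),$$

where the contributing points are isolated. Because $V\ge0$, the curve $\mathcal J$ is monotone: all eigenvalues of $U(\tau)U(\varepsilon)^{-1}$ move round the circle in the same direction (cf. [15]). The sum counts their passages through $1$. Up to a bounded error, it is therefore $1/2\pi$ times the absolute change of phase of $\mathcal J$ on $[t,\varepsilon]$.

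An element $g=\left[\begin{smallmatrix}\alpha&\beta\\\gamma&\delta\end{smallmatrix}\right]$ of $U(n,n)$ multiplies $\det U$ by

$$\frac{\det\delta}{\det\alpha}\cdot\frac{\det(I+\delta^{-1}\gamma U^{-1})}{\det(I+\alpha^{-1}\beta U)} .$$

Here $\delta^{-1}\gamma$ and $\alpha^{-1}\beta$ are strict contractions, and $|\det\alpha|,|\det\delta|\ge1$. So a path $g$ changes the phase by $\arg(\det\delta/\det\alpha)+O(1)$.

Write $Z^{-1}=\Theta^{-1}\Psi_0^{-1}\tilde\Phi^{-1}$, where $\Theta=\exp(i\int\Delta_1)$ and $\Psi_0=\exp\int\Delta_0$. We consider the three factors in turn.

- For $\tilde\Phi^{-1}$, both determinants have Puiseux expansions. These are nonzero because the moduli are at least $1$, so the arguments converge.
- For $\Psi_0^{-1}$, both determinants are nonzero finite combinations of functions $e^{h(t)}t^\rho\log^l t$, with $\rho$ real and $h$ a real finite sum of negative powers. One term dominates, so the arguments again converge.
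- For $\Theta^{-1}$, the contribution is $\sum_k\sigma(\omega_k)\int\omega_k$.

Summation by parts gives $\sum_k\sigma(\omega_k)\omega_k=\sum_{k\ge2}s_k(\omega_k-\omega_{k-1})$. This is nonnegative near $0$ by Lemma 3.2, and (6) follows. ∎

**Lemma 3.4.** *If all $\sigma(\omega_k)$ vanish, then $\operatorname{Ric}(P)=0$ has a formal solution.*

*Proof.* For each frequency we construct a $\nabla$-invariant neutral subspace of half the dimension belonging to that frequency.

Let $\omega>0$. From each pair of distinct partners, take one of the two spaces $\mathcal V_j$. Such pairs contribute nothing to $\sigma(\omega)$. There is at most one remaining block, with $\lambda_j=i\omega$. For it, $K_{jj}$ has signature zero and $N_j$ is $K_{jj}$-skew-adjoint.

There is then a nonzero neutral vector $e\in\ker N_j$. If $N_j=0$, take any nonzero neutral vector. Otherwise take one in the image of the last nonzero power of $N_j$. Passing to $e^\perp/\mathbb Ce$ and iterating, we obtain an $N_j$-invariant neutral subspace of half dimension. Take the $\mathbb K[i]$-span of its image under $\Phi_j$.

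For the frequency $-\omega$, take the complex conjugate of the subspace chosen for $\omega$.

For the frequency $0$, the spaces $\mathcal V_j$ are invariant under conjugation, by uniqueness. Again take one from each pair of distinct partners. If there is a block with $\lambda_j=0$, of size $d$, then

$$\Phi_j\mathbb C^d=\{z\in\mathcal V_j:(t\nabla)^dz=0\}$$

is also invariant under conjugation. Its real points form a real symplectic space on which $t\nabla$ is nilpotent and Hamiltonian. The same induction gives a real invariant Lagrangian subspace, and we take its span.

The sum of these subspaces is the complexification of a $\nabla$-invariant Lagrangian subspace $\mathcal L\subset\mathbb K^{2n}$. We show that $\mathcal L$ is a graph. If $z=(0,p)\in\mathcal L$, then $z^\top\Omega\nabla z=0$, so (3) gives $B^\top p=0$. Consequently $\nabla z=(0,\dot p+A^\top p)$ is again of the same form. By induction, every such $p$ annihilates all $B^{[k]}$, and (1) gives $p=0$. So $\mathcal L$ is the graph of a symmetric $P$, and (3) gives $\operatorname{Ric}(P)=0$. ∎

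**Theorem 3.1.** *Let the data be meromorphic at $0$, analytic on $(0,\varepsilon]$ and controllable, with $R>0$ on $(0,\varepsilon]$. The following are equivalent:*

1. *$\operatorname{ind}[t,\varepsilon]$ is bounded as $t\downarrow0$;*
2. *$\sigma(\omega)=0$ for every frequency $\omega$;*
3. *$\operatorname{Ric}(P)=0$ has a formal solution;*
4. *$\operatorname{Ric}(P)\ge0$ has a formal solution.*

*If they fail, the index is asymptotic to $c\log(1/t)$ or to $c\,t^{-r}$, with $c>0$ and $r$ a positive rational number.*

*Proof.* Every integral in (6) tends to $+\infty$, and every $s_k$ is nonnegative. This gives (1)⇔(2) and the growth rates. Lemma 3.4 gives (2)⇒(3), the implication (3)⇒(4) is trivial, and Lemma 3.2 gives (4)⇒(2). ∎

**Remark 3.1.** The substitution $t\mapsto1/t$ makes the theorem applicable at $t=\infty$ to systems with rational coefficients. For constant coefficients, (2) becomes the familiar signature condition on the imaginary eigenvalues of the Hamiltonian matrix; compare [14, 15].

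## 4. The finite-horizon LQ problem

We return to the problem $\Sigma$ of Section 2. Our first main result determines when its index is finite.

**Theorem 4.1.** *Let $\Sigma$ be analytic and controllable on $[0,T]$, with arbitrary symmetric $\Pi$. The following are equivalent.*

- **(A)** *$\operatorname{ind}[0,T]<\infty$.*
- **(B)** *$[0,T]$ can be divided into finitely many intervals on each of which $J\ge0$ for all loops.*
- **(C)** *The inequality $\Pi_P\ge0$ has a formal solution on each side of each point of $[0,T]$.*
- **(D)** *The reduction does not fail, $\hat R>0$ on $[0,T]\setminus\mathcal T$, and all signatures $\sigma(\omega)$ of $\hat\Sigma$ vanish on each side of each turning point.*

*When these hold, CGRDE($\Sigma$) has a formal solution on every side of every point if $\operatorname{rank}R=\hat m$, and on none otherwise.*

*Proof.* Lemma 2.1 gives (A)⇔(B).

Under (A), the reduction does not fail, by Lemma 2.2. We also have $\hat R>0$ outside $\mathcal T$, since $\hat R$ is invertible there and a violation of Legendre's condition makes the index infinite. Given these two properties, the index is finite on every compact interval free of turning points. By Lemmas 2.1 and 2.2(2), (A) is then equivalent to condition (1) of Theorem 3.1 on each side of each turning point. This proves (A)⇔(D).

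By Lemma 2.2, (C) says that the reduction does not fail and that $\hat\Pi_{\hat P}\ge0$ is formally solvable everywhere. This includes $\hat R\ge0$. Outside $\mathcal T$ the reduced Riccati equation has local analytic solutions, and at the points of $\mathcal T$ Theorem 3.1 applies. This proves (C)⇔(D).

Finally, $R=D^\top\hat RD\ge0$. Every formal solution of the inequality satisfies

$$\operatorname{rank}\Pi_P=\operatorname{rank}\hat\Pi_{\hat P}\ge\hat m\ge\operatorname{rank}D=\operatorname{rank}R .$$

The first inequality is an equality when $\hat P$ solves the reduced Riccati equation, and such a $\hat P$ exists by Theorem 3.1. ∎

**Remark 4.1.** The first two requirements in (D) are the generalised Legendre conditions of [6, 7]. The third involves finitely many terms of the series $\Phi$, and it can depend on subleading terms of the data. For example, let $\dot x=u$ in $\mathbb R^2=\mathbb C$, with

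$$\ell=|t^2u+ix|^2-c\,t^2|x|^2 .$$

Here $\Pi(0)\ge0$, and $R>0$ for $t\ne0$. The Euler–Lagrange equation has the solutions $x=e^{i/t}|t|^\rho$ with $\rho^2+3\rho+c=0$, which oscillate infinitely often for every $c$. If $c\le9/4$, then $P=\frac32t^3I$ solves the dissipation inequality, and the index is zero. If $c>9/4$, there are four frequencies, $\pm t^{-2}\pm\sqrt{c-9/4}\;t^{-1}$. Each has multiplicity one and hence nonzero signature, so the index is infinite.

We now turn to the existence of optimal controls. We call $\Sigma$ *impulse-free on $[a,b]$* if, for all prescribed $x(a)$ and $x(b)$, the minimum of $J$ is attained by some $u\in L^2$. The optimal cost is then a quadratic form in the end states. So the problem with a terminal weight studied in [1] also has an $L^2$ solution whenever its infimum is finite.

We first need a lemma on constrained linear systems.

**Lemma 4.1.** *Consider the real system*

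$$\dot z=A_ez+B_eu,\qquad 0=C_ez+D_eu, \tag{7}$$

*with $A_e,B_e$ analytic and $C_e,D_e$ meromorphic at $0$. Call a solution admissible if $u\in L^2$. There is a meromorphic system $\dot y=\Gamma y$, $(z,u)=\Xi y$, whose solutions satisfy (7), such that for all small $\varepsilon>0$:*

1. *every admissible solution on $[0,\varepsilon]$ has the same values $z(0),z(\varepsilon)$ as an admissible solution of the form $\Xi y$;*
2. *if $y=\sum y_j$ is split according to the blocks of (5) for $\Gamma$, then $\Xi y$ is admissible if and only if the leading term of each nonzero $\Xi y_j$ is square integrable;*
3. *the set of values $z(0)$ of admissible solutions is the same on $[0,\varepsilon]$ as on $[-\varepsilon,0]$.*

*Proof.* **(1).** Suppose that a nonzero combination of the constraints involves $z$ alone. Use it to eliminate one component of $z$, whose differential equation becomes a new constraint. After finitely many steps, (7) takes the following form on a punctured neighbourhood of $0$:

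$$z=L_0\zeta,\qquad u=L_1\zeta+Gv,\qquad \dot\zeta=L_2\zeta+L_3v .$$

All matrices are meromorphic, $v$ is free, and $G$ has full column rank.

The admissible controls with given $z(0),z(\varepsilon)$ form a closed affine subspace of $L^2$. Take its element of least norm. On every $[\delta,\varepsilon]$ it minimises $\int|L_1\zeta+Gv|^2$ with fixed end states. This is a regular LQ problem, so the minimiser comes from a solution of its meromorphic Hamiltonian system. As $\delta\downarrow0$, these solutions form a decreasing family of nonempty finite-dimensional affine spaces, so one of them serves for all $\delta$.

Factor out the part of this Hamiltonian system that is unobservable from $(z,u)$, and call the result $(\Gamma,\Xi)$. Then $y$ is a meromorphic combination of $(z,u)$ and its derivatives. The same system serves on both sides of $0$.

**(2).** By observability, each nonzero $\Xi y_j$ has a nonzero formal expansion. It therefore has a leading term $a_je^{\int\lambda_j}t^{r_j}\log^{l_j}t$ with $a_j\ne0$ and $l_j\ge0$. Sufficiency is now clear.

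Conversely, let $\rho(t)$ be the largest order of magnitude among these terms. Then

$$\Xi y=\rho(t)\Big(\sum a_je^{i\theta_j(t)}+o(1)\Big),$$

where the sum runs over the dominant terms, signs are absorbed in the $a_j$, and the $\dot\theta_j$ are distinct frequencies. Integration by parts shows that $\int_t^\varepsilon e^{i(\theta_j-\theta_k)}\,d\tau/\tau$ is bounded for $j\ne k$. If $\rho\notin L^2$, its form implies $\rho^2\ge c/t$ near $0$, and hence $\Xi y\notin L^2$. But an admissible solution has $z$ bounded and $u\in L^2$.

**(3).** By (1) and (2), we may assume that the solution is $\sum\Xi y_j$ with every summand admissible. The $z$-component of each summand has a limit at $0$. Its expansion shows that this limit is zero unless $\lambda_j\in\mathbb Q/t$.

The expansion of the remaining summand is a formal solution in powers of $t^{1/\nu}$ and $\log t$. Keep only the terms with integer powers of $t$. Since $\Gamma$ and $\Xi$ contain only integer powers, we still have a formal solution. It has the same value $z(0)$, and its $u$-component contains no negative powers of $t$.

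Replacing $\log t$ by $\log|t|$ gives a formal solution on the left. By (5), it is the expansion of a true solution, whose real part is admissible and has the same $z(0)$. The argument is symmetric in the two sides. ∎

An *extremal* is a trajectory together with an absolutely continuous $p$ such that

$$-\dot p=A^\top p+Qx+Su,\qquad 0=S^\top x+B^\top p+Ru .$$

We write $z=(x,p)$. A trajectory admits such a $p$ exactly when it is $J$-orthogonal to all loops, and $p$ is unique by controllability. Along an extremal, the polarisation of $\ell$ with any other trajectory $\tilde x$ equals $-\frac d{dt}(p^\top\tilde x)$.

Away from $\mathcal T$, Lemmas 2.1(1) and 2.2 show that a trajectory is extremal if and only if its image in $\hat\Sigma$ is. Let $\pi$ be the multiplier of the image. Polarising Lemma 2.2(1) and using controllability gives

$$p=P_0x+E^\top\pi . \tag{8}$$

We call $\hat z=(\xi,\pi)$ the *reduction* of the extremal. It lies in the $2\hat n$-dimensional solution space of the Hamiltonian system of $\hat\Sigma$. By (8), the constant symplectic product of two extremals equals that of their reductions.

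On a side of a turning point $t_0$, we define two subspaces of this solution space:

- $\mathcal F$ consists of the reductions of extremals whose control is square integrable up to $t_0$;
- $\mathcal F_0\subseteq\mathcal F$ consists of the reductions of those that also satisfy $z(t_0)=0$.

The two spaces are symplectically orthogonal, so

$$\dim\mathcal F+\dim\mathcal F_0\le2\hat n . \tag{9}$$

Our second main result is the following.

**Theorem 4.2.** *Let $\Sigma$ be analytic and controllable on $[0,T]$, and let $J\ge0$ for all loops on $[0,T]$, as is the case when $\Pi\ge0$. The following are equivalent.*

- **(A)** *$\Sigma$ is impulse-free on every $[a,b]\subset(0,T)$ whose end points lie outside some fixed finite set.*
- **(B)** *CGRDE($\Sigma$) has a formal solution on some side of some point, and on both sides of every turning point in $(0,T)$,*
$$\dim\mathcal F+\dim\mathcal F_0=2\hat n . \tag{10}$$

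*In this case the finite set can be taken to be $\mathcal T$.*

*Proof.* Since $J\ge0$ on loops, the optimal trajectories are exactly the extremals. By Theorem 4.1, the first condition in (B) says that $D$ has full row rank.

**Step 1: (A) implies that $D$ has full row rank.** Choose an interval $[a,b]$ as in (A), free of turning points and so short that the reduced cost is positive definite on loops. Consider optimal trajectories from a basis of $\ker E(a)$ to $x(b)=0$. Their reductions are extremal loops. These have zero cost and therefore vanish.

Thus $Ex=0$ and $Cx+Du=0$ along these trajectories. For $t$ near $a$ their states span $\ker E(t)$, so $C\ker E\subseteq\operatorname{im}D$ for almost all such $t$. Since $W$ is onto, $C\ker E+\operatorname{im}D=\mathbb R^{\hat m}$. Hence $D$ is onto. We assume this from now on.

**Step 2: lifting.** Away from $\mathcal T$, the control $u=D^\dagger(w-Cx)$ lifts any reduced trajectory, starting from any state with $Ex=\xi$. In particular, every point of $\ker E(t)$ lies on a smooth trajectory with zero image in $\hat\Sigma$.

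By Lemma 2.2(2), such a trajectory is a differential expression in arbitrary functions. Cutting these functions off, we can make it vanish outside a small neighbourhood of $t$. It remains an extremal with zero reduction. Hence the end states of an extremal can be changed independently by elements of $\ker E$, without changing its reduction.

**Step 3: a dimension criterion.** Let $[a,b]\subset(0,T)$ contain at most one turning point, with $a,b\notin\mathcal T$. Let $\mathcal E$ be the space of reductions of extremals on $[a,b]$. We claim that the map $\mathcal E\to\mathbb R^{2\hat n}$, $\hat z\mapsto(\xi(a),\xi(b))$, is injective.

If $\xi(a)=\xi(b)=0$, Step 2 lets us assume that the extremal is a loop. Its cost is then zero, so its extension by zero minimises $J$ among loops on $[0,T]$. The extension is therefore an extremal. By uniqueness of the multiplier, $p$ vanishes outside $[a,b]$. Thus $z(a)=z(b)=0$, and (8) gives $\hat z(a)=\hat z(b)=0$. Hence $\hat z\equiv0$.

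Together with Step 2, this shows that $\Sigma$ is impulse-free on $[a,b]$ if and only if $\dim\mathcal E=2\hat n$. If there is no turning point, this holds by Step 2.

**Step 4: crossing a turning point $t_0$.** Let $\mathcal M$ be the set of values $z(t_0)$ of one-sided extremals with $L^2$ control. Let $\mathcal M_0$ be the subset obtained from those with zero reduction. Both classes are described by systems of the form (7), the second by adding the constraints $Ex=0$ and $p=P_0x$. By Lemma 4.1(3), neither $\mathcal M$ nor $\mathcal M_0$ depends on the side.

On each side, $\hat z\mapsto z(t_0)+\mathcal M_0$ is a well-defined map from $\mathcal F^\pm$ onto $\mathcal M/\mathcal M_0$, with kernel $\mathcal F_0^\pm$. By Step 2, one-sided extremals extend to $a$ and $b$. A pair $(\hat z^-,\hat z^+)$ therefore belongs to $\mathcal E$ exactly when its two images in $\mathcal M/\mathcal M_0$ agree. It follows that

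$$\dim\mathcal E=\dim\mathcal F_0^-+\dim\mathcal F_0^++\dim\mathcal M/\mathcal M_0=\tfrac12\sum_\pm\big(\dim\mathcal F^\pm+\dim\mathcal F_0^\pm\big).$$

By (9), this equals $2\hat n$ if and only if (10) holds on both sides. This proves (A)⇒(B), and also the converse for intervals containing at most one turning point.

**Step 5: general intervals.** Divide $[a,b]$ into intervals as in Step 3. The sum of their optimal costs is a quadratic function of the intermediate states. It is bounded below, because all competitors can be completed to loops on $[0,T]$ by the same two arcs. Hence it attains its minimum, and concatenation gives an optimal control in $L^2$. ∎

**Remark 4.2.** Condition (10) is read from formal series. By Lemma 4.1(2), admissibility and the condition $z(t_0)=0$ mean that finitely many initial coefficients vanish. If $\det R\not\equiv0$, then $\hat z=z$ and $\Gamma$ is the Hamiltonian matrix itself. In general, one counts solutions of $\dot y=\Gamma y$ and subtracts the corresponding count for its subsystem $\hat z=0$. For constant data the reduction can be made with constant matrices. There are then no turning points and only the Riccati condition remains, in agreement with [1, 2].

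We conclude with the simplest change of rank, for which (10) becomes an algebraic Riccati equation. Place the turning point at $t=0$. If $R\ge0$ and $t^2R^{-1}$ is analytic, an analytic change of input gives $R=\operatorname{diag}(I,t^2I_r)$. Partition $B=[\,B_1\ B_2\,]$ and $S=[\,S_1\ S_2\,]$ accordingly.

**Proposition 4.1.** *Let $\Pi\ge0$ and $R=\operatorname{diag}(I,t^2I_r)$ near $0$, and let $B_2(0)$ have full column rank. Put*

$$Q_0=B_2^\top(Q-S_1S_1^\top)B_2\,\big|_{t=0},\qquad S_0=B_2^\top\dot S_2\,\big|_{t=0}.$$

*On either side of $0$, (10) holds if and only if the equation*

$$X+(X-S_0)(X-S_0)^\top=Q_0 \tag{11}$$

*has a symmetric solution for which all eigenvalues of $X-S_0^\top$ have real part greater than $1/2$.*

*Proof.* Since $\Pi\ge0$, we have $S_2(0)=0$. An analytic change of state, which leaves $Q_0$ and $S_0$ unchanged, gives $B_2=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Write $x=(\eta,x_2)$, $p=(t\beta,p_2)$ and $y=(\eta,\beta,x_2,p_2)$. Then $tu_2=-\beta-S_2^\top x/t$, and the Hamiltonian system becomes

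$$t\dot y=\left(\begin{bmatrix}M_0&*\\0&0\end{bmatrix}+O(t)\right)y,\qquad M_0=\begin{bmatrix}-S_0^\top&-I\\S_0S_0^\top-Q_0&S_0-I\end{bmatrix}.$$

By Hardy's inequality, a solution belongs to $\mathcal F_0$ exactly when $y/t\in L^2$. So $k=\dim\mathcal F_0$ is the number of eigenvalues of $M_0$ with real part greater than $1/2$.

The matrix $M_0+\frac12I$ is Hamiltonian, so $k\le r$. If $k=r$, the corresponding spectral subspace is Lagrangian. It is a graph $\beta=-X\eta$, because the upper right block of $M_0$ is definite. Invariance of such a graph is equivalent to (11), and $M_0$ acts on it as $X-S_0^\top$. Thus the condition on (11) is equivalent to $k=r$.

Suppose that (10) holds. Then $\mathcal F$ is the symplectic complement of $\mathcal F_0$, so the values $z(0)$ form a symplectic subspace of dimension $2n-2k$. These values satisfy $B_2^\top p=0$, and on that subspace the symplectic form has rank $2n-2r$. Hence $k=r$.

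Conversely, let $k=r$. Then $M_0$ is invertible, and the residue matrix has a kernel of dimension $2n-2r$. For each $y_0$ in this kernel, the Frobenius method gives a solution $y=y_0+O(|t|^{3/4})$. For this solution,

$$tu_2=t\dot\eta+O(t)=O(|t|^{3/4}),$$

so $u\in L^2$. The limits $z(0)$ obtained in this way span a space of dimension $2n-2r$. Thus $\dim\mathcal F\ge2n-r$, and (10) follows from (9). ∎

For the running cost $t^2u^2+c\,x^2$ of the Introduction, with $c\ge0$, (11) reads $X^2+X=c$. The condition $X>1/2$ is $c>3/4$.

## 5. Concluding remarks

For controllable analytic systems, finiteness of the Morse index is equivalent to formal solvability of the dissipation inequality, with no rank or sign assumption. When the cost is nonnegative on loops, formal data also decide impulse-free solvability for interior end times outside a finite set.

We have not treated impulse-free solvability on intervals that begin or end at a turning point. Also, for indefinite weights, Theorem 4.1 gives index zero on short intervals on either side of a turning point. On a short interval containing the point, it gives only index at most $n$. We expect that analyticity forces this index to be zero as well, but we leave the question open.
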